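# Junction Cuts: exact algorithms for three-label partitions with few triple junctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a three-label Potts energy with arbitrary data terms, on a weighted plane graph with $n$ nodes, can be minimized exactly over the labelings with at most $t$ triple junctions by $(6n)^t$ minimum cuts. This yields a global minimizer whenever one has at most $t$ junctions, however many regions it has. We prove two matching limitations for arbitrary data terms and nonnegative weights on plane graphs. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(t)$. With four labels, the problem is NP-hard even when the minimizers have no junction.

## 1 Introduction

Segmentation, denoising and map simplification can all be posed as the search for a piecewise constant function that fits the data and has short contours. This is the minimal partition problem of Mumford and Shah (1989), called the Potts model when the values come from a finite set of labels. With two labels, it is solved by one minimum cut (Greig et al., 1989). With three, it is NP-hard (Dahlhaus et al., 1994).

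The partitions of interest are often much simpler than the graph that carries them. Landrieu and Obozinski (2016) built their $\ell_0$-cut pursuit algorithm on this observation. It is a greedy method, and they left its guarantees open. Their work suggests a more basic question: does a simple *solution* make the problem exactly solvable?

A small number of pieces is not enough on general graphs, because the NP-hard three-terminal cut problem has optimal solutions with three pieces. We measure simplicity instead by the number of places where three labels meet. For three labels, once these junctions and their winding numbers are fixed, all contours can be optimized together by one minimum cut. We then show that the resulting exponent has the right order, and that the number three cannot be increased.

### 1.1 Notations

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and diameter $D$. An *edge function* $\alpha$ is defined on oriented edges and satisfies $\alpha_{ji}=-\alpha_{ij}$. Its *circulation* $\alpha(F)$ is its sum along a closed walk $F$. The gradient of $h\in\mathbb R^V$ is $(\nabla h)_{ij}=h_j-h_i$.

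The graph comes with a list of closed walks called *cells*, of total length $\ell$. We assume that every real edge function with zero circulation on all cells is a gradient. Examples of such lists are:

- the faces of a plane graph, including the outer face, for which $\ell<6n$;
- the unit squares of a rectangular grid of any dimension;
- the triangles of the 8-neighborhood pixel grid.

For plane graphs, the cells are always the faces. A *junction* of a labeling $x$ is a cell that carries at least three labels, and $J(x)$ is the number of junctions. The *pieces* of $x$ are the connected components of its level-sets.

### 1.2 General problem considered

#### 1.2.1 Problem formulation

Given rational cost tables $f_i$ and $\phi_{ij}$, we consider

$$
\min_{x:\ J(x)\le t}\ Q(x),\qquad Q(x)=\sum_{i\in V}f_i(x_i)+\sum_{ij\in E}\phi_{ij}(x_i,x_j). \tag{1}
$$

The data terms $f_i$ are arbitrary. We call $Q$ *attractive* if, for every edge and all labels $a,b$,

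$$
\phi_{ij}(a,a)+\phi_{ij}(b,b)\le\phi_{ij}(a,b)+\phi_{ij}(b,a). \tag{2}
$$

This is the condition under which swap moves are graph cuts. It holds for *Potts energies*, where $\phi_{ij}(a,b)=w_{ij}\mathbf 1[a\ne b]$ with $w_{ij}\ge0$.

#### 1.2.2 Main results

**Theorem 1.** *For an attractive energy with three labels, problem (1) is solved exactly by at most $(\ell+1)^t$ minimum cuts. Each is computed in a network with $O(nD)$ nodes, built in polynomial time.*

In particular, one cut finds the best labeling without junctions. If some global minimizer of $Q$ has at most $t$ junctions, the output is a global minimizer. The algorithm does not test this assumption.

**Theorem 2.** *Minimizing a four-label Potts energy with arbitrary data terms on a weighted plane graph is NP-hard, even on instances whose global minimizers all have no junction.*

**Theorem 3.** *Consider three-label Potts instances $I$ with arbitrary data terms on weighted plane graphs, whose global minimizers all have at most $t$ junctions. Minimizing them is W[1]-hard with parameter $t$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $g(t)\,|I|^{o(t)}$ for any computable $g$.*

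### 1.3 Related work

The standard guarantee for Potts energies is the factor two of $\alpha$-expansion (Boykov et al., 2001). Fan and Guan (2018) use that algorithm for real-valued signals.

Exact minimization by one cut is possible when the interactions are convex, or submodular, for a linear order of the labels (Ishikawa, 2003; Schlesinger and Flach, 2006). The three-label Potts interaction is submodular for no order. Other exact methods restrict the layout, through containment relations (Delong and Boykov, 2009) or tiers (Felzenszwalb and Veksler, 2010). Theorem 1 allows all three pairs of labels to meet, along contours of any shape and nesting depth.

The closest complexity results concern planar multiway cut and multicut with $k$ terminals. These are polynomial for fixed $k$ (Dahlhaus et al., 1994; Bentz, 2012). For multiway cut, the optimal exponent under ETH has order $\sqrt k$ (Klein and Marx, 2012; Marx, 2012). Guessing the branch points of the solution is a familiar idea in this literature. There, however, only $k$ nodes carry data, and contours are found from dual shortest paths. With data at every node, the cost of a contour also depends on what it encloses.

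Theorem 3 shows that the square-root exponent is unavailable for junctions. Such a failure is known for some other planar problems, including directed Steiner network (Chitnis et al., 2020).

Our tools are classical:

- Cyclic variables are described by heights and vortices in statistical physics (José et al., 1977), where ground states with prescribed dislocations have been computed by network flows (Zeng et al., 1999).
- Related lifts appear in phase unwrapping (Bioucas-Dias and Valadão, 2007) and in coloring algorithms based on winding numbers (Dvořák and Pekárek, 2021).
- Our lower bound uses discrete conjugate harmonic functions (Duffin, 1968; Mercat, 2001) and the theory of circular planar networks (Colin de Verdière, 1994; Curtis et al., 1998).

To our knowledge, Theorems 1–3 are new.

## 2 An exact algorithm for three labels

We identify the labels with the integers modulo 3. Any two distinct labels are then consecutive, so a labeling looks locally like an integer height function with steps of size one. Only junctions prevent this height from being defined globally. All propositions are proved in the appendix.

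### 2.1 Charges of the junctions

For a labeling $x$, let $\delta x$ be the edge function with values in $\{-1,0,1\}$ such that $(\delta x)_{ij}\equiv x_j-x_i \pmod 3$. The *charge* of a cell $F$ is $\kappa_x(F)=\delta x(F)/3$.

**Proposition 1.** *The charge of $F$ is an integer of absolute value at most $|F|/3$. It is zero unless $F$ is a junction.*

A *pattern* $(T,\kappa)$ is a set $T$ of at most $t$ cells, together with integers $\kappa(F)$ that vanish outside $T$ and satisfy $|\kappa(F)|\le|F|/3$. A cell has $2\lfloor|F|/3\rfloor+1\le|F|$ possible charges, so there are at most $(\ell+1)^t$ patterns.

Let $X(T,\kappa)$ be the set of labelings with charges $\kappa$ and with all junctions in $T$. By Proposition 1, the feasible set of (1) is the union of these sets.

### 2.2 Heights for a fixed pattern

Fix a breadth-first spanning tree with root $o$. For each pattern, consider the following linear system in an edge function $\alpha$:

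$$
\alpha=0\ \text{ on the tree},\qquad \alpha(F)=\kappa(F)\ \text{ for every cell }F. \tag{3}
$$

Given a solution $\alpha$, a vector $h\in\mathbb Z^V$ and a cell $F=(i_0,i_1,\dots)$, set

$$
h^F_p=h_{i_p}+3\sum_{s<p}\alpha_{i_si_{s+1}}.
$$

We call $h$ *admissible* if

$$
\begin{aligned}
&0\le h_o\le2,\\
&|h_j-h_i+3\alpha_{ij}|\le1 &&\text{for all } ij\in E,\\
&|h^F_p-h^F_{p'}|\le1 &&\text{for all } F\notin T\text{ and all }p,p'.
\end{aligned} \tag{4}
$$

**Proposition 2.** *System (3) has at most one real solution. If it has no integer solution, $X(T,\kappa)$ is empty. Otherwise, reduction modulo 3 maps the admissible vectors onto $X(T,\kappa)$, and their entries lie in $[-D,D+2]$.*

### 2.3 A flow graph for the lifted problem

The constraints (4) bound differences of heights. Within these bounds, condition (2) is what is needed to apply Ishikawa's layered construction.

**Proposition 3.** *If $Q$ is attractive, one minimum cut in a network with $O(nD)$ nodes either minimizes $Q(h\bmod3)$ over the admissible $h$, or shows that none exists.*

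> **Algorithm 1: Junction cuts**
>
> For each pattern $(T,\kappa)$:
> 1. Solve (3), and discard the pattern if there is no integer solution.
> 2. Minimize $Q(h\bmod 3)$ subject to (4) by a minimum cut.
>
> Return the best labeling $h\bmod3$ found.

System (3) is solved by Gaussian elimination, and the empty pattern is always feasible. Propositions 1–3 therefore prove Theorem 1.

## 3 Minimal partition problems

### 3.1 Coarse partitions

On a plane graph, a coarse partition has few junctions.

**Proposition 4.** *A labeling of a plane graph with at most $k$ pieces, $k\ge3$, has at most $2k-4$ junctions.*

Thus a planar three-label Potts energy that has a minimizer with at most $k$ pieces is minimized by $(6n)^{2k-4}$ cuts. Bounding junctions is a weaker assumption than bounding pieces, since islands of one label inside another create no junction.

### 3.2 Unknown values

In the minimal partition problem the values are also optimized:

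$$
\min_{x\in\mathbb R^V}\ \sum_i(x_i-y_i)^2+\sum_{ij\in E}w_{ij}\mathbf 1[x_i\ne x_j]. \tag{5}
$$

**Proposition 5.** *Let $G$ be a plane graph and $y\in\{0,\dots,M\}^V$, with $M\ge1$. The minimum of (5) over vectors with at most three distinct values and at most $t$ junctions is computed exactly by $O(n^6M^3(6n)^t)$ minimum cuts.*

With $t=2$, the result is at least as good as every partition into three connected pieces. This is an exact ternary counterpart of the binary splitting step of $\ell_0$-cut pursuit.

### 3.3 More labels

Let $H$ be a graph on the set of labels. A labeling *respects* $H$ if neighboring nodes have labels that are equal or adjacent in $H$. The next result identifies the contact graphs for which few junctions suffice.

**Proposition 6.** *Fix $H$. Consider problem (1) for Potts energies on plane graphs, restricted to labelings that respect $H$.*

1. *If $H$ has maximum degree at most two, the problem is solved by $O((6n)^t)$ minimum cuts.*
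2. *Otherwise it is NP-hard for $t=0$, even if all unconstrained minimizers respect $H$ and have no junction.*

Taking $H=K_4$ gives Theorem 2.

## 4 Optimality of the exponent

We reduce from the problem of finding a clique of size $r$. A direct planar drawing of its pairwise tests has at least of order $r^2$ crossings, whereas we can afford only $O(r)$ junctions. We avoid these crossings by superposing all the variables in one electrical network.

### 4.1 Planar quadratic problems

A *planar quadratic problem* is the minimization of

$$
\Psi(z)=\sum_a g_a(z_a)+\sum_{ab}\beta_{ab}z_az_b,\qquad z_a\in\{0,\dots,L\}. \tag{6}
$$

Here $L\ge2$, the $g_a$ are arbitrary rational tables, and the pairs $ab$ are the edges of a connected plane graph. An edge is *repulsive* if $\beta_{ab}>0$.

**Proposition 7.** *From a graph with $N$ nodes and an integer $r\ge2$, one can construct a planar quadratic problem with $r+1$ repulsive edges and a threshold $\theta$, such that $\min\Psi\le\theta$ if and only if the graph has an $r$-clique. The construction takes time $K(r)N^{O(1)}$ for a computable function $K$.*

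The chosen nodes $x_1,\dots,x_r$ are applied as voltages to a planar network. We tune the conductances so that, for each pair $i<j$, the low-order digits of one potential reveal $(x_i,x_j)$. A unary cost then tests adjacency.

The potential is forced to be nearly harmonic by penalizing the discrete Cauchy–Riemann equations. When this penalty is expanded, the products between the potential and its conjugate cancel everywhere except at the voltage sources. This is why few edges are repulsive.

### 4.2 From quadratic problems to three labels

**Proposition 8.** *A planar quadratic problem with $\rho$ repulsive edges can be transformed in polynomial time into a three-label Potts instance on a plane graph. The two minima agree up to a known constant, and every global minimizer of the Potts instance has at most $2\rho$ junctions.*

Together, Propositions 7 and 8 reduce $r$-clique to instances of size $K'(r)N^{O(1)}$ with $t=2r+2$. The clique problem is W[1]-hard, and under ETH it has no algorithm running in time $g(r)N^{o(r)}$ (Chen et al., 2006). This proves Theorem 3.

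## 5 Conclusion

For Potts energies with arbitrary data on weighted plane graphs, the effect of having few junctions is now determined. Three labels can be optimized exactly, with an exponent linear in the number of junctions. That order is optimal under ETH. Four labels are NP-hard even without junctions.

We have not settled the case of a bounded number of *pieces* with four or more labels, since the solutions in Theorem 2 have many pieces. Our lower bounds also use unrestricted data terms and nonuniform weights, some of them zero. They leave room for faster algorithms on uniform grids with a quadratic fidelity.

## Appendix

### A Proofs for Section 2

**Proof of Proposition 1.** The differences $x_j-x_i$ sum to zero around $F$, so 3 divides $\delta x(F)$. Also $|\delta x(F)|\le|F|$. If $F$ is not a junction, its labels lie in $\{b,b+1\}$ for some $b$ modulo 3. Along $F$, the function $\delta x$ is then the gradient of $\mathbf 1[x=b+1]$, so its circulation is zero. ∎

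**Proof of Proposition 2.** The difference of two solutions of (3) is a gradient that vanishes on a spanning tree. It is therefore zero.

Let $x\in X(T,\kappa)$. Put $h_o=x_o\in\{0,1,2\}$ and integrate $\delta x$ along the tree. This gives $h\equiv x\pmod3$. The function $\alpha=(\delta x-\nabla h)/3$ is an integer solution of (3), and the first two lines of (4) hold. For $F\notin T$, the differences $h^F_p-h^F_{p'}$ are partial sums of $\delta x$ along $F$. By the previous proof they are differences of an indicator function, so the third line holds too.

Conversely, let $\alpha$ be an integer solution, let $h$ be admissible, and put $x=h\bmod3$. The second line of (4) gives $\delta x=\nabla h+3\alpha$, so $\kappa_x=\kappa$. By the third line, a cell outside $T$ carries at most two labels. Hence $x\in X(T,\kappa)$.

Finally, $h$ changes by at most one along each edge of a tree of depth at most $D$. This gives the stated range. ∎

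**Proof of Proposition 3.** Extend all cost tables periodically to $\mathbb Z$. Fix an edge $ij$ and write $\phi=\phi_{ij}$. Starting from $A(0)=0$, define $A$ and $B$ recursively by

$$
A(s)+B(s)=\phi(s,s),\qquad A(s+1)+B(s)=\phi(s+1,s).
$$

By (2), the numbers

$$
c(s)=\phi(s,s+1)+\phi(s+1,s)-\phi(s,s)-\phi(s+1,s+1)
$$

are nonnegative. Checking the three cases $q-p\in\{-1,0,1\}$ gives

$$
\phi(p,q)=A(p)+B(q)+\sum_s c(s)\,\mathbf 1[q\ge s+1]\,\mathbf 1[p\le s]. \tag{7}
$$

We apply this with $p=h_i$ and $q=h_j+3\alpha_{ij}$. Only the terms with $-D\le s\le D+2$ matter.

Create a node $(i,s)$ for each event $h_i\ge s$, with the source side of a cut meaning that the event is true. Identify $(i,s)$ with the source if $s\le-D$, and with the sink if $s>D+2$. An arc is paid when its tail is true and its head is false. Add the following arcs, for $-D\le s\le D+2$.

- Infinite arcs $(i,s+1)\to(i,s)$ make each finite cut describe an integer vector.
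- Two infinite terminal arcs impose $0\le h_o\le2$.
- Every other inequality in (4) has the form $h_j-h_i\le b$. It is imposed by the infinite arcs $(j,s)\to(i,s-b)$.
- The sum in (7) is represented by the arcs $(j,s+1-3\alpha_{ij})\to(i,s+1)$, of capacity $c(s)$.
- Each remaining cost depends on a single height. It is affine in that height's event indicators, so terminal arcs represent it up to a constant.

Finite cuts correspond exactly to admissible vectors. Their capacity is $Q(h\bmod3)$ plus a constant. ∎

### B Proofs for Section 3

**Proof of Proposition 4.** Place a new node in each of the $J$ junction faces, and join it to three nodes of that face with different labels. Contract each piece and keep only the new edges. The result is a simple bipartite planar graph with at most $k+J$ nodes and exactly $3J$ edges. If $J>0$, Euler's formula gives $3J\le2(k+J)-4$. ∎

**Proof of Proposition 5.** Replace the value on each level-set by the mean of $y$ on that set. This increases neither the energy, nor the number of values, nor the number of junctions. Such a mean has the form $s/j$ with $1\le j\le n$ and $0\le s\le jM$, so there are $O(n^2M)$ candidates.

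Run Algorithm 1 for every triple of candidates and keep the best result. If a triple has equal entries, merging the corresponding labels can only lower the energy and the number of junctions. ∎

We use two devices in the reductions. A node can be restricted to a *list* of labels by giving its other labels a sufficiently large data cost.

To *pad* a face with label $b$, add a central node and join it to each corner by a new path of length two. Give all new nodes the list $\{b\}$, and all new edges weight zero. Padding does not change the energy. Each resulting face contains one old edge, and its other nodes have label $b$.

**Proof of Proposition 6.** *Part 1.* Since $G$ is connected, a labeling that respects $H$ uses a single component of $H$. This component is a path or a cycle. A path can be completed to a cycle with extra labels that are excluded from all lists.

So suppose that the labels are the integers modulo $q\ge3$, and that only consecutive labels may touch. Then $\delta x$ is again well defined, and a cell with exactly two labels carries consecutive ones. Propositions 1–3 and their proofs hold with 3 replaced by $q$, except that now $0\le h_o\le q-1$ and heights lie in $[-D,D+q-1]$. The number of patterns does not increase.

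*Part 2.* Let label 0 have neighbors $1,2,3$ in $H$. Maximum independent set is NP-hard on connected planar graphs (Garey et al., 1976). Subdividing an edge twice raises the independence number by one (Poljak, 1974). After doing this to every edge, we have a plane graph $G_0$ with an explicit proper coloring $c$ by $\{1,2,3\}$.

Give each node $u$ of $G_0$ the list $\{0,c(u)\}$, with data costs $0$ and $2\deg(u)-1$ respectively. Subdivide each edge $uv$ by a node $p$ with list $\{c(u),c(v)\}$ and zero data cost. Give all edges weight 2.

Call an edge $up$ *bad* if $x_u\ne0$ and $x_p\ne x_u$. Since

$$
\mathbf 1[x_u\ne x_p]+\mathbf 1[x_u\ne0]=1+\mathbf 1[up\text{ is bad}],
$$

the energy is

$$
4|E(G_0)|-|U|+2\,\#\{\text{bad edges}\},\qquad U=\{u\in V(G_0):x_u\ne0\}.
$$

If $up$ is bad, setting $x_u=0$ strictly lowers the energy. So minimizers have no bad edge. A set $U$ can be realized without bad edges exactly when it is independent. The minimum therefore determines the independence number.

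In a minimizer, no edge joins two different nonzero labels. After padding every face with label 0, all minimizers respect $H$ and have no junction. ∎

### C Proofs for Section 4

**Proof of Proposition 7.** Let the input graph have nodes $0,\dots,N-1$. The notation $O_r(\cdot)$ hides computable constants that depend only on $r$.

*Step 1: a network that reveals all pairs.* For a connected graph with positive conductances $c$ and a set of terminals, the *response matrix* $\Lambda(c)$ is the Schur complement of the weighted Laplacian onto the terminals. We use the following known result, which is the case of well-connected graphs in Colin de Verdière (1994) and Curtis et al. (1998).

> For every $p\ge3$, there is a connected graph $\Gamma$ embedded in a disk, with $p$ terminals on the boundary circle, whose response matrices form a nonempty open subset of the symmetric $p\times p$ matrices with zero row sums.

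Take $p=r+1+\binom r2$. Split the terminals into sources $B=\{b_0,\dots,b_r\}$ and probes $S=\{s_{ij}:1\le i<j\le r\}$.

The map $\Lambda$ is rational. By Sard's theorem its differential is onto at some point, hence also at a positive rational point $c^0$. Both $\Gamma$ and $c^0$ can be found from $r$ alone by exhaustive search.

The function that equals $x$ on $B$ and is harmonic at all other nodes takes the values $P(c)x$ on $S$, where

$$
P(c)=-\Lambda_{SS}^{-1}\Lambda_{SB}.
$$

Let $W$ be an $S\times B$ matrix with zero row sums. Vary $\Lambda_{SB}$ by $-\Lambda_{SS}W$ and $\Lambda_{BS}$ by its transpose. Keep $\Lambda_{SS}$ fixed, and adjust the diagonal of $\Lambda_{BB}$ to preserve zero row sums. This variation changes $P$ by $W$. Hence every such $W$ lies in the range of the differential of $P$ at $c^0$.

Choose $W$ with row $s_{ij}$ equal to $Ne_i+e_j-(N+1)e_0$. A fixed rational right inverse of the differential gives a preimage $c^1=O_r(N)$. Put

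$$
c=c^0+\varepsilon c^1,\qquad \varepsilon=\frac1{K_1N^3},
$$

where the integer $K_1$ depends only on $r$. For $K_1$ large, $c^0/2\le c\le2c^0$. For $x_0=0$ and $x_1,\dots,x_r\in\{0,\dots,N-1\}$, Taylor's formula gives

$$
(P(c)x)_{ij}=(P(c^0)x)_{ij}+\varepsilon(Nx_i+x_j)+O_r(\varepsilon^2N^3). \tag{8}
$$

Let $d$ be a common denominator of the entries of $P(c^0)$. A *code* of a pair $(a,b)\in\{0,\dots,N-1\}^2$ is any number

$$
m/d+\varepsilon(Na+b),\qquad m\in\mathbb Z.
$$

Increase $K_1$ so that $\varepsilon N^2\le1/d$ and the remainder in (8) is at most $\varepsilon/8$. Codes of different pairs are then at least $\varepsilon$ apart, and $(P(c)x)_{ij}$ is within $\varepsilon/8$ of a code of $(x_i,x_j)$.

*Step 2: a planar form that enforces harmonicity.* Move the probes slightly inside the disk, so that $\Gamma$ meets the circle only at $B$. The graph cuts the disk into regions. Since it is connected, the $r+1$ arcs between consecutive sources border distinct regions.

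Introduce a variable $u$ at each node and a variable $v$ in each region. For an oriented edge $e$, write

$$
du(e)=u(\text{tail})-u(\text{head}),\qquad dv(e)=v(\text{left})-v(\text{right}).
$$

The sum of $dv$ over the edges leaving a node telescopes. It is zero outside $B$. At $b\in B$ it equals $v(R_b^+)-v(R_b^-)$, where $R_b^\pm$ are the regions along the two arcs ending at $b$.

Conversely, every edge function that is conserved outside $B$ has the form $dv$. Indeed, identifying all of $B$ to one point outside the disk turns it into a circulation on a plane graph, and such a circulation is a difference of face potentials.

Summing once over each edge, define

$$
\begin{aligned}
\Phi(u,v)&=\sum_e\frac{\big(c_e\,du(e)-dv(e)\big)^2}{c_e}\\
&=\sum_ec_e\,du(e)^2+\sum_e\frac{dv(e)^2}{c_e}-2\sum_{b\in B}u(b)\big(v(R_b^+)-v(R_b^-)\big).
\end{aligned} \tag{9}
$$

The second line follows from the telescoping just described.

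The products of distinct variables in (9) form a connected planar graph. To draw it, keep $\Gamma$ inside the disk. Draw its dual in a second disk, with the boundary regions placed at the midpoints of their arcs, and glue the two disks along their circles. The products in the last sum lie along the common circle.

All products from the first two sums have negative coefficients. Dual loops contribute nothing, and parallel edges can be merged. Exactly $r+1$ products in the last sum have positive coefficients.

*Step 3: discretization.* Let $\eta=\varepsilon/K_2$, and restrict all variables to $\eta\mathbb Z\cap[-K_3N,K_3N]$. The integers $K_2,K_3$ are large and depend only on $r$. Impose the following unary conditions:

- $u(b_0)=0$;
- $u(b_i)\in\{0,\dots,N-1\}$ for $i\ge1$;
- each $u(s_{ij})$ is within $\varepsilon/4$ of a code of an ordered pair of adjacent nodes.

Suppose that $x_1,\dots,x_r$ form a clique. Let $u$ be the harmonic extension of $x$, and choose $v$ with $dv=c\,du$ and one value equal to zero. Then $\Phi(u,v)=0$, and $u,v=O_r(N)$, which fixes $K_3$.

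Round all values to $\eta\mathbb Z$. The values on $B$ do not change, since they are integers. If $\eta\le\varepsilon/8$, the probe conditions hold. Moreover $\Phi\le\theta:=K_4\eta^2$, where $K_4$ depends only on $r$ and not on $K_2$.

Conversely, suppose that the conditions hold and $\Phi\le\theta$. Put $x_i=u(b_i)$. Every residual $c_e\,du(e)-dv(e)$ is $O_r(\eta)$. Summing the residuals around each node shows that the Laplacian of $u$ is $O_r(\eta)$ outside $B$. The Dirichlet Laplacian has an inverse of norm $O_r(1)$, because $c\ge c^0/2$. Thus $u$ is within $O_r(\eta)$ of the harmonic extension of $x$.

Choose $K_2$ so that this error is at most $\varepsilon/8$. Then $u(s_{ij})$ is within $\varepsilon/4$ of a code of $(x_i,x_j)$, and also within $\varepsilon/4$ of a code of an adjacent pair. The two pairs must coincide. So $x_1,\dots,x_r$ form a clique.

Since $\Phi\ge0$, each unary condition can be replaced by a penalty larger than $\theta$. An increasing affine change of variables gives the form (6), with $L=O_r(N^4)$ and the same repulsive edges. ∎

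**Proof of Proposition 8.** The labels are $0,1,2$. We impose constraints through penalties made of Potts terms, data terms and constants. On the lists, each penalty is a nonnegative integer that vanishes exactly when its constraint holds.

We multiply the penalties by a number larger than the total range of the other costs, and make list violations more expensive still. The constraints below are jointly satisfiable, so every minimizer satisfies them. Call an edge *critical* if its endpoints have labels 0 and 2.

*Bits.* A bit is a node with list $\{0,1\}$. For two bits, the penalty $\mathbf 1[a\ne b]$ imposes $a=b$, and the penalty $\mathbf 1[a\ne b]+a-b$ imposes $a\le b$.

*Links.* Suppose that two nodes have two-element lists with exactly one common label $m$. Then

$$
2\cdot\mathbf 1[a\ne b]+\mathbf 1[a=m]+\mathbf 1[b=m]-2=\big|\mathbf 1[a=m]-\mathbf 1[b=m]\big|.
$$

This penalty, called a link, makes one node take label $m$ exactly when the other does.

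A path of links with lists $\{0,1\},\{0,2\},\{1,2\}$ has the two states $(0,0,1)$ and $(1,2,2)$. It turns a bit $b$ into a node $\hat b=b+1$, and has no critical edge.

*Crossing two ordered bits.* Place bits $a,b,a',b'$ in this cyclic order around a node $q$ with list $\{0,1,2\}$. Impose $b\le a$ and $b'\le a'$ by edges along the boundary. Join $q$ to $a,\hat b,a',\hat b'$, using the penalties

$$
\mathbf 1[q\ne a]-\mathbf 1[q=2],\qquad \mathbf 1[q\ne\hat b]-\mathbf 1[q=0],
$$

and their primed versions. This gadget is planar, and it has exactly three states.

- If $q=0$, then $a=a'=0$, and hence $b=b'=0$.
- If $q=1$, then $a=a'=1$ and $b=b'=0$.
- If $q=2$, then $b=b'=1$, and hence $a=a'=1$.

It therefore imposes $a=a'\ge b=b'$, and has no critical edge.

*Variables.* Encode a variable $z$ by bits $\xi_1\ge\dots\ge\xi_L$ with sum $z$. Its unary cost is

$$
g(0)+\sum_s\big(g(s)-g(s-1)\big)\xi_s.
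$$

Draw a small disk around the corresponding node of the quadratic problem. For each incident edge, place on its boundary a *port*: a row of $L$ bits, ordered by index in whichever direction that edge requires. Impose the inequalities along one port. Join equally indexed bits of successive ports by equality edges, drawn as chords in general position.

Two crossing chords carry bits of the same variable, whose order is known in advance. Each crossing can therefore be replaced by the previous gadget.

*Edges with $\beta\le0$.* Let the two ports be $\xi$ and $\xi'$. Between them, put an $L\times L$ grid of bits $\pi_{ss'}$, constrained to be nonincreasing in each index. Impose $\pi_{s1}\le\xi_s$ and $\pi_{1s'}\le\xi'_{s'}$, and add the data cost $\beta\sum\pi_{ss'}$. This construction is planar. The largest feasible value of $\sum\pi_{ss'}$ is $zz'$, so the least cost is $\beta zz'$.

*Repulsive edges.* Write $\beta zz'=\beta Lz-\beta z(L-z')$. By the previous case, it suffices to encode $L-z'$. Its bits are the $1-\xi'_s$, read in reverse order.

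From a fresh copy of each $\xi'_s$, draw a path of links with lists

$$
\{0,1\},\ \{1,2\},\ \{0,2\},\ \{0,1\}.
$$

Its two states are $(1,1,0,0)$ and $(0,2,2,1)$, so it negates the bit. Only its first edge can be critical, and this happens exactly when $\xi'_s=0$.

Draw these $L$ paths in parallel. Join the first nodes of consecutive paths by edges of weight zero, and do the same for their second nodes. The first edges now form the rungs of a ladder with $L-1$ quadrilateral faces.

*Counting junctions.* The graph built so far is connected, planar and of polynomial size. Its minimum is $\min\Psi$, up to a known constant. Pad every face with label 1, except for the quadrilaterals of the ladders.

A face created by padding is a junction exactly when its old edge is critical. Such an edge must be the first or last rung of a ladder. A ladder quadrilateral is a junction exactly when its two rungs are in different states. Since $\xi'$ is monotone, each ladder falls into one of three cases.

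- If $z'=0$, there is one junction at each end.
- If $0<z'<L$, there is one at the transition and one at the last rung.
- If $z'=L$, there is none.

Every minimizer therefore has at most $2\rho$ junctions. ∎
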